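\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\MV}{\mathrm{MV}}
\begin{document}
\title{Each Latent Class Triples the Number of Views to Align in Multi-view Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Each Latent Class Triples the Number of Views to Align}
\institute{}
\maketitle

\begin{abstract}
This paper determines how many views must be aligned at once for a multi-view majority vote to transfer without target labels. The PAC-Bayesian divergence of Hennequin et al.~\cite{HBE} compares two domains on pairs of views. We assume that the source views are independent given a latent class with $J$ values, and nothing about the target, the view spaces or the separation of the classes. First, we prove that if the unlabeled domains agree on every set of $3^{J+O(\sqrt J\ln J)}/\varepsilon^2$ views, then the disagreement of any two majority votes changes by at most $\varepsilon$, whatever the total number of views. Then, we prove that $\Omega(3^J/\varepsilon^2)$ views are necessary. The base $3$ and the rate in $\varepsilon$ are therefore exact, and pairs of views already fail for two classes. Finally, we derive a PAC-Bayesian adaptation bound whose divergence and adaptability terms do not depend on the posterior.
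\end{abstract}

\section{Introduction}
In unsupervised domain adaptation (DA), a classifier is learned on a labeled source and used on a target for which only unlabeled data are available. A guarantee requires a comparison of the two unlabeled distributions. When the data consist of many views, their joint distribution cannot be estimated, and one compares the domains on a few views at a time. Covariance alignment uses pairs \cite{CORAL}, higher-order moment matching uses larger groups \cite{HOMM}, and the multi-view domain disagreement of \cite{HBE} again uses pairs.

On the other hand, the classifier that is deployed is a majority vote over all the views. Its errors depend on their joint distribution, and a change in the dependence between views may be invisible on small groups. This leaves a basic question open: \emph{how many views must be aligned at once to rule out negative transfer?} Without structure on the source, the answer grows with the number of views \cite{BIVW}. The standard structure in multi-view learning is that the views are independent given a hidden class. Since the class is hidden, the unlabeled source is a mixture, and its components cannot be aligned one by one.

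\subsubsection{Contribution.}
We answer the question for all such sources. With $J$ latent classes and accuracy $\varepsilon$, the number of views to align is
\[
3^{J+o(J)}/\varepsilon^2 ,
\]
uniformly in $\varepsilon$ (Theorem~\ref{th:main}). The upper bound holds for any number of views, any view spaces, any voters and any target. The lower bound uses binary views and an unweighted vote. It also shows that, if fewer than $3^{J-1}$ views are aligned, a vote can have source risk near $0$ and target risk near $1/2$ although another vote is nearly perfect on both domains. Finally, we give the resulting DA bound and an empirical PAC-Bayesian form of it.

\section{Related Works}
In this section, we fix the notation. We then recall the adaptation bounds and the results on moment matching that are closest to ours.

\subsection{Notation and Assumptions}
The input space is a product $\X=\X^1\times\dots\times\X^V$ of measurable spaces, and the labels are $\pm1$. The source and target distributions are $Q$ and $P$, with marginals $Q_\X,P_\X$ and zero-one risks $\Rk_Q,\Rk_P$. The source has \emph{$J$ latent classes} if
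\[
Q_\X=\sum_{j=1}^J\alpha_jQ_j,\qquad Q_j=Q_{j,1}\otimes\dots\otimes Q_{j,V},
\]
for some probability vector $\alpha$. Independence of the views given the label corresponds to $J=2$. Classes may coincide, so we always take $J\ge2$.

A \emph{score} is a function $S(x)=\sum_vs_v(x^v)$ with real measurable $s_v$. The associated \emph{vote} predicts $+1$ if $S(x)>0$ and $-1$ otherwise. In the two-level model of Goyal et al.~\cite{GOY}, view $v$ has a prior $\mathcal P_v$ and a posterior $\mathcal Q_v$ over its voters, and the views have a hyper-prior $\pi$ and a hyper-posterior $\rho$. The majority vote $\mathcal B^\MV_\rho$ is the vote with $s_v=\rho(v)\E_{h\sim\mathcal Q_v}h(x^v)$, and $G^\MV_\rho$ denotes the Gibbs classifier. Up to scaling, every bounded score arises in this way for suitable voters. We write
\[
\lambda^*=\inf_{h\text{ a vote}}\big[\Rk_Q(h)+\Rk_P(h)\big].
\]

A function has \emph{order} at most $k$ and \emph{weight} at most $W$ if it is a finite sum of bounded measurable functions, each depending on at most $k$ views, whose sup norms add up to at most $W$. In a product, orders add and weights multiply.

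\subsection{Domain Adaptation Bounds}
Ben-David et al.~\cite{BD} bound the target risk by the source risk, the term $\lambda^*$, and the largest change in the disagreement of two hypotheses. Germain et al.~\cite{GER} replace this supremum by an average under the posterior. The multi-view version in \cite{HBE} reads
\[
\Rk_P(G^\MV_\rho)\le\Rk_Q(G^\MV_\rho)+\tfrac12dis^\MV_\rho(Q_\X,P_\X)+\lambda_\rho .
\]
Here $dis^\MV_\rho$ is the absolute change in the probability that two random voters disagree, so it depends only on pairs of views. The term $\lambda_\rho$ depends on the target labels and on the posterior being optimized. We ask what it takes to keep a divergence defined on small groups of views while recovering $\lambda^*$ and bounding the vote itself.

\subsection{Moment Matching and Bounded Independence}
Matching the marginals of all groups of $k$ variables preserves the mean of a function exactly when it can be sandwiched between functions of order $k$ \cite{BAZ}. For uniform bits, $k=O(\varepsilon^{-2}\ln^2(1/\varepsilon))$ suffices for halfspaces \cite{DGJSV}. Gopalan et al.~\cite{GOWZ} extend this to functions of halfspaces under one product distribution with hypercontractive coordinates. Klivans et al.\ use sandwiching to certify learning under distribution shift \cite{TDS}, and construct sandwiches under anti-concentrated distributions with light tails \cite{KSV}. A latent class source is not a product, need not be anti-concentrated, and can have classes arbitrarily far apart. These results give no uniform bound for it.

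For general sources, no $k$ independent of $V$ suffices \cite{BIVW}, even for mixtures of i.i.d.\ bits with unboundedly many components \cite{BDF}. In the other direction, $2J-1$ conditionally i.i.d.\ views identify a mixture with $J$ components among such mixtures \cite{VS}. This might suggest an answer linear in $J$, but our target need not be a mixture.

\section{Analysis of Multi-view Domain Adaptation under $k$-view Alignment}
We first define the divergence and state the main result. We then give the upper and lower bounds from which it follows, and finally the DA bound.

\subsection{The $k$-view Domain Divergence}
\begin{definition}
The $k$-view domain divergence is
\[
dis_k(Q_\X,P_\X)=\sup\big\{|\E_{P_\X}p-\E_{Q_\X}p|:\ p\text{ of order at most }k,\ \E_{Q_\X}p^2\le1\big\}.
\]
It vanishes exactly when the domains have the same marginal on every set of at most $k$ views. We then call them \emph{$k$-aligned}.
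\end{definition}
The disagreement of two random voters at $x$ has order $2$ and lies in $[0,1]$. Hence $dis^\MV_\rho\le dis_2$ for every posterior.

\begin{definition}
The alignment order $k^*(J,\varepsilon)$ is the least $k$ such that
\[
|P_\X(h\ne h')-Q_\X(h\ne h')|\le\varepsilon
\]
for all $V$, all view spaces, all sources with $J$ latent classes, all $k$-aligned targets and all votes $h,h'$.
\end{definition}

\begin{theorem}\label{th:main}
There is an absolute constant $C_0$ such that, for all $J\ge2$ and $0<\varepsilon\le1/13$,
\[
\frac{3^J}{500\,\varepsilon^2}\ \le\ k^*(J,\varepsilon)\ \le\ k(J,\varepsilon):=\bigg\lceil\frac{3^{J+C_0\sqrt J\ln J}}{\varepsilon^2}\bigg\rceil .
\]
\end{theorem}
\begin{proof}
For the upper bound, apply Theorem~\ref{th:sand} to $\I[h\ne h']$ and to $\I[h=h']$. For the lower bound, Theorem~\ref{th:low}(a) with $h'$ constant gives $k^*\ge3^{J-1}(1/(81\varepsilon^2)-1)\ge3^J/(486\varepsilon^2)$.\qed
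\end{proof}

\subsection{General Sandwiching Theorem for Latent Class Sources}
\begin{theorem}\label{th:sand}
Let $Q_1,\dots,Q_J$ be product distributions on $\X$, let $0<\varepsilon\le1$, and let $k=k(J,\varepsilon)$. Let $f=g(\I[S_1>0],\dots,\I[S_r>0])$, where $r\le J^2$, the $S_l$ are scores, and $g:\{0,1\}^r\to[0,1]$. There is a function $p$ of order at most $k$ and weight at most $(C_0V)^k$ such that $p\ge f$ on all of $\X$ and, for every $j$,
\[
\E_{Q_j}(p-f)\le\varepsilon,\qquad \E_{Q_j}p^2\le4 .
\]
\end{theorem}
\begin{proof}
We construct a majorant that is accurate near one class, and multiply it by a function that suppresses its error on all other classes. The details are in Appendices~\ref{ap:sand} and~\ref{ap:loc}.\qed
\end{proof}

The base $3$ has a simple origin. A class at distance $h$, in the Hellinger metric of Appendix~\ref{ap:tools}, can move a score by about $h^2$ while the score fluctuates by about $h$. A function of order $k$ can thus reach size $h^{2k}$ on that class. A linear factor that vanishes at the new mean gains only $1/h$, so $2k$ more factors are needed. The main difficulty is to avoid losing a further constant factor per class when the distances are not widely separated.

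\subsection{The Matching Lower Bound}
\begin{theorem}\label{th:low}
Let $J\ge2$ and $k\ge1$. For each statement below, there are $V$, a source on $\{0,1\}^V$ with $J$ latent classes, and a $k$-aligned target for which it holds.
\begin{enumerate}
\item[(a)] For $N=\sum_vx^v$ and some threshold $t$,
\[
P_\X(N>t)-Q_\X(N>t)\ge\frac1{9\sqrt{1+k/3^{J-1}}}.
\]
\item[(b)] Suppose that $k<3^{J-1}$ and fix $\eta>0$. The source label is a function of the latent class, $\lambda^*\le\eta$, and some vote $h$ has $\Rk_Q(h)\le\eta$ and $\Rk_P(h)\ge\frac12-\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
We show that adding a distant Poisson class divides the usable degree of a majorant by three. The details are in Appendix~\ref{ap:low}.\qed
\end{proof}
For $J=k=2$, the source views in (b) are independent given the label, and $dis^\MV_\rho=0$ for every posterior. A pairwise divergence and $\lambda^*$ therefore cannot control the majority vote, even in the standard multi-view model.

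\subsection{The PAC-Bayesian DA-Bound}
\begin{theorem}\label{th:da}
Let the source have $J$ latent classes, let $0<\varepsilon\le1$, and let $k=k(J,\varepsilon)$. For every target and all posteriors and hyper-posteriors,
\[
\Rk_P(\mathcal B^\MV_\rho)\le\Rk_Q(\mathcal B^\MV_\rho)+2\,dis_k(Q_\X,P_\X)+\lambda^*+\varepsilon .
\]
\end{theorem}
\begin{proof}
Write $h=\mathcal B^\MV_\rho$, fix a vote $h^*$, and take $p$ from Theorem~\ref{th:sand} for $f=\I[h\ne h^*]$. As in \cite{BD}, $\Rk_P(h)\le\Rk_P(h^*)+\E_{P_\X}f$ and $\E_{Q_\X}f\le\Rk_Q(h)+\Rk_Q(h^*)$. Moreover,
\begin{equation}\label{eq:transfer}
\E_{P_\X}f\le\E_{Q_\X}f+\varepsilon+(\E_{P_\X}p-\E_{Q_\X}p),
\end{equation}
and the last term is at most $2\,dis_k$. Take the infimum over $h^*$.\qed
\end{proof}

Suppose now that each view takes at most $s$ values. Let $\mathbb S\sim Q^m$ and $\mathbb T\sim P_\X^m$ be independent, with $m\ge8$. Let $\widehat\Delta_k$ be the largest absolute difference between the frequencies in $\mathbb S$ and $\mathbb T$ of an assignment to at most $k$ views.

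\begin{corollary}
In the setting of Theorem~\ref{th:da}, fix the priors and the hyper-prior. With probability at least $1-\delta$, for all posteriors and hyper-posteriors,
\begin{align*}
\Rk_P(\mathcal B^\MV_\rho)\le{}&2\Rk_{\mathbb S}(G^\MV_\rho)+\lambda^*+\varepsilon\\
&+\sqrt{\frac2m\Big[\E_{v\sim\rho}D_{\rm KL}(\mathcal Q_v\Vert\mathcal P_v)+D_{\rm KL}(\rho\Vert\pi)+\ln\frac{4\sqrt m}\delta\Big]}\\
&+(C_0sV)^k\Bigg[\widehat\Delta_k+\sqrt{\frac{k\ln(2sV)+\ln(4/\delta)}m}\Bigg].
\end{align*}
\end{corollary}
\begin{proof}
Use $\Rk_Q(\mathcal B^\MV_\rho)\le2\Rk_Q(G^\MV_\rho)$. With probability $1-\delta/2$, the Gibbs risk exceeds its empirical value by at most $\sqrt{(\mathrm{KL}+\ln(4\sqrt m/\delta))/(2m)}$ \cite{MAU}, where the KL divergence on pairs $(v,h)$ splits by the chain rule. There are at most $(2sV)^k$ assignments. By Hoeffding's inequality, with probability $1-\delta/2$ the last bracket bounds the change in probability of each of them. The weight bound in Theorem~\ref{th:sand} then controls the last term of \eqref{eq:transfer}.\qed
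\end{proof}
For fixed $J$ and $\varepsilon$, the sample size needed and the time to compute $\widehat\Delta_k$ are polynomial in $sV$. No latent class has to be estimated, and no supremum over votes has to be computed.

\section{Discussions and Conclusion}
Our bound differs from that of \cite{HBE} in three ways. It compares the source and target risks of the vote itself. Its unobservable term is fixed, so optimizing the posterior cannot increase it. In exchange, it assumes a latent class source and compares more than two views at a time, which Theorem~\ref{th:low} shows to be necessary.

The exponential factor is the cost of aligning without labels. If the classes were observed in both domains and aligned separately, Theorem~\ref{th:main} applied to each class would require only $O(1/\varepsilon^2)$ views, for every $J$.

A factor $e^{O(\sqrt J\ln J)}$ remains between our bounds, and we have not tried to make the constants practical. The lower bound concerns guarantees based on marginals of $k$ views. It does not exclude faster tests of another kind.

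\begin{thebibliography}{99}
\bibitem{BAZ} Bazzi, L.: Polylogarithmic independence can fool DNF formulas. SIAM J. Comput. 38(6) (2009)
\bibitem{BD} Ben-David, S., Blitzer, J., Crammer, K., Kulesza, A., Pereira, F., Vaughan, J.W.: A theory of learning from different domains. Mach. Learn. 79 (2010)
\bibitem{BDF} Bogdanov, A., Dinesh, K., Filmus, Y., Ishai, Y., Kaplan, A., Srinivasan, A.: Bounded indistinguishability for simple sources. In: ITCS (2022)
\bibitem{BIVW} Bogdanov, A., Ishai, Y., Viola, E., Williamson, C.: Bounded indistinguishability and the complexity of recovering secrets. In: CRYPTO (2016)
\bibitem{HOMM} Chen, C., et al.: HoMM: Higher-order moment matching for unsupervised domain adaptation. In: AAAI (2020)
\bibitem{DGJSV} Diakonikolas, I., Gopalan, P., Jaiswal, R., Servedio, R., Viola, E.: Bounded independence fools halfspaces. SIAM J. Comput. 39(8) (2010)
\bibitem{ESS} Esseen, C.G.: On the concentration function of a sum of independent random variables. Z. Wahrsch. Verw. Gebiete 9 (1968)
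\bibitem{GER} Germain, P., Habrard, A., Laviolette, F., Morvant, E.: A PAC-Bayesian approach for domain adaptation with specialization to linear classifiers. In: ICML (2013)
\bibitem{GOWZ} Gopalan, P., O'Donnell, R., Wu, Y., Zuckerman, D.: Fooling functions of halfspaces under product distributions. In: CCC (2010)
\bibitem{GOY} Goyal, A., Morvant, E., Germain, P., Amini, M.R.: PAC-Bayesian analysis for a two-step hierarchical multiview learning approach. In: ECML PKDD (2017)
\bibitem{HBE} Hennequin, M., Benabdeslem, K., Elghazel, H.: PAC-Bayesian domain adaptation bounds for multi-view learning. arXiv preprint (2024)
\bibitem{KNW} Kane, D., Nelson, J., Woodruff, D.: On the exact space complexity of sketching and streaming small norms. In: SODA (2010)
\bibitem{TDS} Klivans, A., Stavropoulos, K., Vasilyan, A.: Testable learning with distribution shift. In: COLT (2024)
\bibitem{KSV} Klivans, A., Stavropoulos, K., Vasilyan, A.: Sandwiching polynomials for geometric concepts with low intrinsic dimension. arXiv:2602.24178 (2026)
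\bibitem{LN} Linial, N., Nisan, N.: Approximate inclusion-exclusion. Combinatorica 10 (1990)
\bibitem{MAU} Maurer, A.: A note on the PAC Bayesian theorem. arXiv:cs/0411099 (2004)
\bibitem{CORAL} Sun, B., Feng, J., Saenko, K.: Return of frustratingly easy domain adaptation. In: AAAI (2016)
\bibitem{VS} Vandermeulen, R., Scott, C.: An operator theoretic approach to nonparametric mixture models. Ann. Statist. 47(5) (2019)
\end{thebibliography}

\appendix
\section{Mathematical Tools}\label{ap:tools}
The letter $C$ denotes absolute constants that may change from line to line. We write $\E_i$ and $\|\cdot\|_{q,i}$ for the mean and the $L^q$ norm under $Q_i$. Let $q_{i,v}$ be the density of $Q_{i,v}$ with respect to a common measure on $\X^v$. The Hellinger pseudometric on classes is given by
\[
H(i,j)^2=\sum_v\int(\sqrt{q_{i,v}}-\sqrt{q_{j,v}})^2 .
\]
The first two lemmas are classical.

\begin{lemma}[Kolmogorov--Rogozin inequality, in the form of \cite{ESS}]\label{l:kr}
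Let the $\xi_v$ be independent real variables with independent copies $\xi'_v$. Every interval of length $1$ contains $\sum_v\xi_v$ with probability at most $C(\sum_v\E\min(|\xi_v-\xi'_v|,1)^2)^{-1/2}$.
\end{lemma}

\begin{lemma}[Bernstein and Chebyshev]\label{l:bc}
An entire function $F$ of exponential type $T$ that is bounded on $\mathbb R$ satisfies $\|F'\|_\infty\le T\|F\|_\infty$ there. A polynomial of degree $n$ bounded by $1$ on $[0,1]$ is bounded by $(4x)^n$ at $x\ge1$, and the absolute values of its coefficients sum to at most $C^n$.
\end{lemma}

\begin{lemma}\label{l:add}
Let $Z=z_0+\sum_vz_v(x^v)$, with $z_0$ constant and $|z_v|\le2$. Put $\gamma_i^2=\sum_v\E_iz_v^2$. For all classes $c,i$, all $q\ge2$ and all $\eta>0$,
\begin{gather}
|\gamma_i-\gamma_c|\le2H(c,i),\qquad|\E_iZ-\E_cZ|\le(\gamma_i+\gamma_c)H(c,i),\label{eq:shift}\\
\|Z-\E_iZ\|_{q,i}\le\min\big\{C(\gamma_i\sqrt q+q),\ \eta q+C_\eta\gamma_i^2\big\},\label{eq:mom}
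\end{gather}
where $C_\eta$ depends only on $\eta$.
\end{lemma}
\begin{proof}
In the direct sum of the $L^2$ spaces of the views, $\gamma_i=\|z\sqrt{q_i}\|$ and $\E_iZ-\E_cZ=\langle z(\sqrt{q_i}+\sqrt{q_c}),\sqrt{q_i}-\sqrt{q_c}\rangle$. This gives \eqref{eq:shift}. The first bound in \eqref{eq:mom} is Bernstein's moment inequality. For the second, use $\E_ie^{\pm\theta(Z-\E_iZ)}\le\exp(\theta^2e^{4\theta}\gamma_i^2)$. It shows that $|Z-\E_iZ|$ exceeds $\theta e^{4\theta}\gamma_i^2+t$ with probability at most $2e^{-\theta t}$. Integrate and take $\theta=2/\eta$.\qed
\end{proof}

For classes $c,j$ with $h=H(c,j)>0$, define (with $0/0=0$)
\[
t_v=\frac{q_{j,v}-q_{c,v}}{q_{j,v}+q_{c,v}},\qquad\Delta=\sum_v(\E_c+\E_j)t_v^2,\qquad G_{cj}=\frac1\Delta\sum_v(t_v-\E_ct_v).
\]
\begin{lemma}\label{l:sep}
We have $h^2\le\Delta\le2h^2$, $\E_cG_{cj}=0$ and $\E_jG_{cj}=1$. If $h'=H(c,i)$ and $2\le q\le h^2$, then
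\[
|\E_iG_{cj}|\le\frac{2h'}h+\frac{2h'^2}{h^2},\qquad\|G_{cj}-\E_iG_{cj}\|_{q,i}\le\frac{C\sqrt q\max(h,h')}{h^2}.
\]
\end{lemma}
\begin{proof}
Both $\Delta$ and $\sum_v(\E_j-\E_c)t_v$ equal $\sum_v\int(q_{j,v}-q_{c,v})^2/(q_{j,v}+q_{c,v})$. The integrand lies between one and two times $(\sqrt{q_{j,v}}-\sqrt{q_{c,v}})^2$. The rest follows from Lemma~\ref{l:add} with $\gamma_c\le\sqrt\Delta$.\qed
\end{proof}

\begin{lemma}\label{l:amp}
For integers $s,L\ge1$, let $A_{s,L}(y)$ be the polynomial equal on $[0,1]$ to the probability that a binomial variable with parameters $(s+L-1,y)$ is less than $s$. For all real $y$,
\begin{align*}
|1-A_{s,L}(y)|&\le\tbinom{s+L}s|y|^s(1+|y|)^L,\\
|A_{s,L}(y)|&\le\tbinom{s+L}s|1-y|^L(1+|1-y|)^s .
\end{align*}
\end{lemma}
\begin{proof}
Integrate $A_{s,L}'(y)=-s\binom{s+L-1}sy^{s-1}(1-y)^{L-1}$ from $0$ and from $1$.\qed
\end{proof}

\section{Detailed Proof of Theorem~\ref{th:sand}}\label{ap:sand}
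By repeating classes and enlarging $C_0$, we may assume that $J$ exceeds a sufficiently large absolute constant. Put $R=\lceil J^6/\varepsilon\rceil$ and $M=J^7R^2$.

Let $\vartheta$ be the probability density proportional to $(\sin(t/4)/t)^4$. Its Fourier transform is supported in $[-1,1]$. Let $\Phi=\I_{(0,\infty)}*\vartheta$, and let $\Psi$ be a large constant times $(1+t^2)^{-1}*\vartheta$. Both are entire of exponential type at most $1$, and
\[
0\le\Phi\le1,\qquad|\Phi(t)-\I[t>0]|\le\Psi(t)\le C/(1+t^2).
\]

\subsubsection{Step 1: clusters.}
Join two classes if their distance is less than $R$, and call the connected components clusters. Each has diameter at most $JR$. For a cluster $\Cl$, let
\[
w_\Cl=1-\prod_{i\in\Cl}\Big(1-\prod_{j\notin\Cl}\Phi_{ij}\Big),\qquad\Phi_{ij}=\Phi\big(R(\tfrac12-G_{ij})\big).
\]
We have $1-\Phi_{ij}\le C/R+4|G_{ij}|$ and $\Phi_{ij}\le C/R+4|G_{ij}-1|$. Also, $1-w_\Cl\le\sum_j(1-\Phi_{ij})$ for each $i\in\Cl$, and $w_\Cl\le\sum_i\Phi_{ij}$ for each $j\notin\Cl$. Lemma~\ref{l:sep} thus gives, for every class $i$,
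\begin{equation}\label{eq:w}
\big\|w_\Cl-\I[i\in\Cl]\big\|_{8,i}\le CJ/R .
\end{equation}

\subsubsection{Step 2: smoothing.}
Fix $\Cl$ and a class $c\in\Cl$. For a score $S=\sum_vs_v$, put
\[
e_i(T)=\sum_v\E_i\min(T|s_v-s'_v|,1)^2,
\]
where $s'_v$ is an independent copy of $s_v$. This is continuous and nondecreasing in $T$. Choose the scale $T$ of $S$ so that $e_c(T)=9J^2R^2$. If this is impossible, take $T=\infty$, with the conventions $\infty\cdot0=0$, $\Phi(\infty\cdot y)=\I[y>0]$ and $\Psi(\infty\cdot y)=0$. In both cases $e_c(T)\le9J^2R^2$.

Passing to two independent copies at most doubles the squared Hellinger distance of each view. The proof of \eqref{eq:shift} therefore gives $|\sqrt{e_i(T)}-\sqrt{e_c(T)}|\le\sqrt2H(c,i)$. If $T<\infty$ and $i\in\Cl$, it follows that $e_i(T)\ge R^2$. Summing Lemma~\ref{l:kr} over unit intervals gives $\E_i\Psi(TS)\le C/R$.

Let $T_l$ be the scale of $S_l$, and let $\bar g$ be the multilinear extension of $g$. Define
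\[
F_\Cl=\bar g\big(\Phi(T_1S_1),\dots,\Phi(T_rS_r)\big)+\sum_{l\le r}\Psi(T_lS_l).
\]
Since $\bar g$ is $1$-Lipschitz in each coordinate on $[0,1]^r$,
\begin{equation}\label{eq:F}
f\le F_\Cl\le CJ^2,\qquad\E_i(F_\Cl-f)\le CJ^2/R\quad(i\in\Cl).
\end{equation}

\subsubsection{Step 3: approximation near one class.}
We combine a Taylor expansion in the small summands with inclusion--exclusion over the large ones. This idea was used for stable variables in \cite{KNW}.

Append the scores $\frac12-G_{ij}$ of Step 1 to $S_1,\dots,S_r$, with scale $R$. By \eqref{eq:shift} and $\Delta\ge R^2$, they satisfy $e_c(R)\le2R^2(\sqrt\Delta+2JR)^2/\Delta^2\le9J^2R^2$. We obtain a vector $\mathbf S=\sum_v\mathbf s_v$ of $n\le2J^2$ scores. Both $w_\Cl$ and $w_\Cl F_\Cl$ have the form $\Theta(\mathbf S)$, where $\Theta$ is bounded and has exponential type at most $T_l$ in each coordinate $l$ with $T_l<\infty$. By Lemma~\ref{l:bc}, its derivatives in these coordinates satisfy $|\partial^\kappa\Theta|\le\|\Theta\|_\infty\prod_lT_l^{\kappa_l}$.

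Write $|y|_T=\sum_lT_l|y_l|$. By averaging over the independent copies, choose constant vectors $b_v$ such that $y_v=\mathbf s_v-b_v$ satisfies $\sum_v\E_c\min(T_l|y_{v,l}|,1)^2\le9J^2R^2$ for every $l$. By Cauchy--Schwarz,
\begin{equation}\label{eq:energy}
\sum_v\E_c\min(|y_v|_T,1)^2\le9n^2J^2R^2\le M .
\end{equation}
Let $B=\{v:|y_v|_T>1\}$, $u_v=y_v\I[v\notin B]$ and $U=\sum_v(u_v-\E_cu_v)$. The coordinates of $u_v$ with $T_l=\infty$ vanish. For a set $I$ of views, let $Y_I=\sum_v(b_v+\E_cu_v)+\sum_{v\in I}y_v$, so that $\mathbf S=Y_B+U$. For an integer $K\ge M$, define
\[
\Theta_I=\sum_{|\kappa|<K}\frac{\partial^\kappa\Theta(Y_I)}{\kappa!}U^\kappa,\qquad
p[\Theta]=\sum_{|I|\le K}\I[I\subseteq B]\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\Theta_{I'} .
\]
The function $p[\Theta]$ has order at most $2K$ and weight at most $(2V+1)^K\|\Theta\|_\infty e^n(2V)^K\le(CV)^{2K}$.

Let $Z=|U|_T+2|B|$. If $|B|\le K$, M\"obius inversion gives $p[\Theta]=\Theta_B$. By Taylor's theorem, its error is at most $\|\Theta\|_\infty(eZ/K)^K$, and $(eZ/K)^K\le2^{-K}+(4Z/K)^{2K}$. If $|B|>K$, then $Z>K$, and
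\[
\max\big(|\Theta(\mathbf S)|,|p[\Theta]|\big)\le\|\Theta\|_\infty\Big(\sum_{j\le K}\frac{Z^j}{j!}\Big)^2\le\|\Theta\|_\infty(eZ/K)^{2K}.
\]
Now $Z=\max_\sigma Z_\sigma$, where $Z_\sigma=\sum_l\sigma_lT_lU_l+2|B|$ for $\sigma\in\{\pm1\}^n$. Hence, on all of $\X$,
\begin{equation}\label{eq:err}
|\Theta(\mathbf S)-p[\Theta]|\le\|\Theta\|_\infty\Er_K,\qquad\Er_K:=2^{-K}+2\sum_\sigma(4Z_\sigma/K)^{2K}.
\end{equation}
The function $\Er_K$ has order at most $2K$ and weight at most $(CV)^{2K}$. By \eqref{eq:energy}, the $Z_\sigma$ satisfy the hypotheses of the next lemma, which is proved in Appendix~\ref{ap:loc}.

\begin{lemma}[Localization]\label{l:loc}
Let $J$ be large, let $c$ be a class, and let $M\ge J^7$ be an integer. Let $(Z_\sigma)$ be at most $2^M$ functions as in Lemma~\ref{l:add}, each with $\gamma_c^2\le4M$ and $|\E_cZ_\sigma|\le2M$. There are integers $M\le K\le k'\le3^JJ^{C\sqrt J}M$ and a function $a$ of order at most $k'$ and weight at most $(CV)^{k'}$ such that, for every class $i$,
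\[
\|a\|_{16,i}\le4,\qquad\|a^2\Er_K\|_{4,i}\le2^{-M},
\]
and $\|a-1\|_{16,i}\le2^{-M}$ whenever $H(c,i)^2\le M$.
\end{lemma}

\subsubsection{Step 4: assembly.}
For each cluster, take $K$ and $a_\Cl$ from Lemma~\ref{l:loc}. By \eqref{eq:err},
\[
p^+_\Cl:=p[w_\Cl F_\Cl]+J^3\Er_K\ge w_\Cl F_\Cl,\qquad p^-_\Cl:=p[w_\Cl]-\Er_K\le w_\Cl .
\]
Define
\[
\zeta=1-\sum_\Cl a_\Cl^2p^-_\Cl,\qquad p=\sum_\Cl a_\Cl^2p^+_\Cl+\frac\varepsilon4+\frac{\zeta^2}\varepsilon .
\]
Let $W=\sum_\Cl a_\Cl^2w_\Cl$. Then $\varepsilon/4+\zeta^2/\varepsilon\ge|\zeta|\ge(1-W)_+$. Hence $p\ge fW+(1-W)_+\ge f$ everywhere.

Let $i$ belong to the cluster $\Cl_0$. Clusters have squared diameter at most $M$, so \eqref{eq:w} and Lemma~\ref{l:loc} give $\|a_\Cl^2w_\Cl-\I[\Cl=\Cl_0]\|_{4,i}\le CJ/R$. Summing over clusters and using \eqref{eq:err},
\[
\Big\|\sum_\Cl a_\Cl^2p^+_\Cl-F_{\Cl_0}\Big\|_{4,i}\le\frac{CJ^5}R,\qquad\|\zeta\|_{4,i}\le\frac{CJ^2}R .
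\]
Thus $\|p-F_{\Cl_0}\|_{2,i}\le\varepsilon/2$. By \eqref{eq:F}, $\E_i(F_{\Cl_0}-f)\le\varepsilon/2$ and $\E_i(F_{\Cl_0}-f)^2\le CJ^4/R\le1/4$. This proves $\E_i(p-f)\le\varepsilon$ and $\|p\|_{2,i}\le2$.

The order of $p$ is at most $8\max_\Cl k'\le k(J,\varepsilon)$. Multiplying the weights of its factors gives weight at most $(C_0V)^k$, since $J$ and $1/\varepsilon$ are at most $2^k$.\qed

\section{Detailed Proof of Lemma~\ref{l:loc}}\label{ap:loc}
Let $C_1\ge1$ be the absolute constant in \eqref{eq:m3} below. Set
\[
\beta=32C_1\sqrt J,\quad\tau=\lceil J^{30\beta}\rceil,\quad K=M\tau^9,\quad k_0=M\tau^{11},\quad D=M\tau^{12}.
\]
As $J$ grows, $\tau$ exceeds every fixed power of $J$, while $\tau=e^{o(J)}$.

Write $h_i=H(c,i)$, and call $i$ \emph{near} if $h_i^2\le D$. For each other class, put $G_i=G_{ci}$ and $\ell_i=\ln(h_i/\sqrt{k_0})$, so that $\ell_i\ge\frac12\ln\tau\ge\beta$. Sort these classes by $\ell_i$, and cut the list into blocks wherever two consecutive values differ by more than $3J$. A class is \emph{far} if all values in its block are at least $J^5$. The remaining classes are \emph{intermediate}, and have $\ell_i\le J^6$.

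We take $a=\psi_0\Pi$. The factor $\psi_0$ handles all near classes together, and $\Pi=\prod_j\psi_j$ has one factor for each other class. By H\"older's inequality, $\|\Pi\|_{32,i}\le\prod_j\|\psi_j\|_{32J,i}$.

\subsubsection{Near classes.}
The aim is to reach squared distance $D$ with order only $k_0=D/\tau$. We show that large shifts of $Z_\sigma$ are governed by one nonnegative count. Chebyshev polynomials suppress such a count at square-root cost, as in \cite{LN}.

Let $\Omega_v$ be the set where $q_{i,v}>\tau^4q_{c,v}$ for some near $i$, and let $N=\sum_v\I[x^v\in\Omega_v]$. Where this inequality holds, $(\sqrt{q_{i,v}}-\sqrt{q_{c,v}})^2\ge\tau^4q_{c,v}/4$. Together with \eqref{eq:shift}, this gives
\begin{equation}\label{eq:N}
\E_cN\le4JK/\tau,\qquad\E_iN\le(\sqrt{\E_cN}+2h_i)^2\le9\max(D,h_i^2).
\end{equation}
Let $Z'_\sigma$ be $Z_\sigma$ with each summand set to zero on $\Omega_v$. Then
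\begin{equation}\label{eq:split}
(4Z_\sigma/K)^{2K}\le(8Z'_\sigma/K)^{2K}+(16N/K)^{2K}.
\end{equation}
For near $i$, the summands of $Z'_\sigma$ have $\gamma_i^2\le4\tau^4M$. By \eqref{eq:shift}, $|\E_iZ'_\sigma|\le2M+2\E_cN+4\tau^2\sqrt{MD}\le CJK/\tau$. The second bound in \eqref{eq:mom}, with a small absolute $\eta$, now gives
\begin{equation}\label{eq:small}
\|Z'_\sigma\|_{32K,i}\le K/16\quad(i\text{ near}),\qquad\|N\|_{32K,i}\le2^{-14}K\quad(h_i^2\le M).
\end{equation}

Choose an integer $n_0$ with $\xi:=10D/n_0^2\in[K/1024,K/256]$. Let $\varphi$ be the polynomial of degree $n_0-1$ given by
\[
\varphi(10D\sin^2\theta)=\frac{\sin^2(n_0\theta)}{n_0^2\sin^2\theta}=\frac1{n_0^2}\sum_{s,t=1}^{n_0}\cos(2(s-t)\theta).
\]
On $[0,10D]$ it lies in $[0,1]$, with $x\varphi(x)\le\xi$ and $1-\varphi(x)\le x/\xi$. Set $\psi_0=A_{K,K}(1-\varphi(N))$. Its order is at most $2Kn_0\le C\sqrt{KD}\le k_0$.

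On the event $N\le10D$, Lemma~\ref{l:amp} gives
\[
0\le\psi_0\le1,\qquad\psi_0^2(16N/K)^{2K}\le4^{-K},\qquad1-\psi_0\le(2^{13}N/K)^K .
\]
On the event $N>10D$, Lemma~\ref{l:bc} bounds each of $|\psi_0|$, $|1-\psi_0|$ and $\psi_0^2(16N/K)^{2K}$ by $(16N/K)^{4k_0}$. For near $i$, the variable $Y=(N-\E_iN)/D$ exceeds $1$ on this event, and there $16N/K\le160\tau^3Y\le\tau^4Y^{20}$. By \eqref{eq:mom}, $\|Y\|_{2560k_0,i}\le C\tau^{-1/2}\le\tau^{-1/4}$. The event therefore contributes at most $\tau^{-4k_0}$ to each $L^{32}$ norm.

Combining these bounds with \eqref{eq:split} and \eqref{eq:small}, we obtain
\begin{equation}\label{eq:near}
\begin{gathered}
\|\psi_0\|_{32,i}\le2,\qquad\|\psi_0^2\Er_K\|_{8,i}\le2^{-K/2}\qquad(i\text{ near}),\\
\|\psi_0-1\|_{32,i}\le2^{-K/2}\qquad(h_i^2\le M).
\end{gathered}
\end{equation}
If $i$ is not near, Lemma~\ref{l:add} bounds $\|N\|_{q,i}$ and $\|Z_\sigma\|_{q,i}$ by $Ch_i^2$ for $q\le D$. Since $|\psi_0|\le1+(N/K)^{k_0}$ and $Ch_i^2/K=C\tau^2e^{2\ell_i}\le e^{7\ell_i}$,
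\begin{equation}\label{eq:grow}
\|\psi_0\|_{32,i}+\|\psi_0^2\Er_K\|_{8,i}\le e^{Ck_0\ell_i}.
\end{equation}

\subsubsection{Intermediate classes.}
Let $\chi(x)=\mathsf T_9(x\sin(\pi/18))^2$, where $\mathsf T_9$ is the Chebyshev polynomial. Then $\chi(0)=0$, $\chi(1)=1$, and $0\le\chi\le1$ on $[-5,5]$. Let $\psi=A_{L,L}\circ\chi$ and $\omega(t)=(Ct)^L+(Ct)^{36L}$. Lemma~\ref{l:amp} gives, for all real $x$ and all $|x_0|\le4$,
\[
|1-\psi(x)|\le\omega(|x|),\quad|\psi(x)|\le\omega(|x-1|),\quad|\psi(x)|\le1+\omega(|x-x_0|).
\]
For the last bound, either $|x-x_0|\le1$ and $|\psi(x)|\le1$, or $|x-1|\le6|x-x_0|$.

Number the intermediate classes $j=1,2,\dots$ in increasing order of $\ell_j$. Set
\[
L_j=\big\lceil Jk_0\,e^{j/\sqrt J}\ell_j^\beta\big\rceil\le k_0\tau^{1/4},\qquad\psi_j=A_{L_j,L_j}(\chi(G_j)).
\]
For $q=36\cdot32JL_j$, we have $C\sqrt q/h_j\le\tau^{1/4}e^{-\ell_j}\le e^{-\ell_j/2}$. Apply Lemma~\ref{l:sep} with this $q$, taking $x_0=\E_iG_j$ when $h_i\le h_j$. We get
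\begin{align}
\|\psi_j\|_{32J,j}&\le2e^{-L_j\ell_j/2},\label{eq:m1}\\
\|\psi_j\|_{32J,i}&\le1+e^{-k_0}&&(h_i\le h_j),\label{eq:m2}\\
\|\psi_j\|_{32J,i}&\le e^{C_1L_j(1+\ell_i-\ell_j)}&&(h_i\ge h_j),\label{eq:m3}\\
\|\psi_j-1\|_{32J,i}&\le e^{-k_0}&&(h_i^2\le M).\label{eq:m4}
\end{align}
Here \eqref{eq:m3} uses only $\|G_j-1\|_{q,i}\le Ch_i^2/h_j^2$, so $C_1$ does not depend on $\beta$.

Let $i$ be intermediate. Since $x^\beta(1-x)\le1/\beta$ on $[0,1]$ and $\sum_{s\ge1}e^{-s/\sqrt J}\le\sqrt J$,
\begin{equation}\label{eq:m5}
C_1\sum_{j<i}L_j(1+\ell_i-\ell_j)\le2C_1\sqrt J\,L_i(1+\ell_i/\beta)\le L_i\ell_i/8 .
\end{equation}
The intermediate factors have total order at most $D$. On a far class $i$, the product of their norms is at most $e^{D\ell_i}$, by \eqref{eq:m3}.

\subsubsection{Far classes.}
Number the far blocks $b=1,2,\dots$ in increasing order, and let block $b$ contain $n_b$ classes. Define
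\[
\Lambda_0=JD,\qquad L^{(b)}=\lceil(2+4/J)\Lambda_{b-1}\rceil,\qquad\Lambda_b=\Lambda_{b-1}+n_b(L^{(b)}+D).
\]
Then $\Lambda_b\le(1+2n_b)(1+3/J)\Lambda_{b-1}$. Since $1+2n\le3^n$,
\begin{equation}\label{eq:three}
\Lambda_b\le e^3\,3^JJD\qquad\text{for every }b.
\end{equation}

For $j$ in block $b$, put $L=L^{(b)}$ and $\psi_j=A_{D,L}(G_j)$. Let $q=32J(L+D)$. By \eqref{eq:three}, $q\le e^{2J}k_0$, so $\sqrt q/h_j\le e^{J-\ell_j}$. Also $\binom{D+L}D\le\min(4^L,e^{2JD})$. By H\"older's inequality, the bounds of Lemma~\ref{l:amp} hold for the $L^{32J}$ norms of $1-\psi_j$ and $\psi_j$, with $|y|$ and $|1-y|$ replaced by the $L^q$ norms of $G_j$ and $1-G_j$. We estimate these with Lemma~\ref{l:sep}.
\begin{itemize}
\item On class $j$, $\|1-G_j\|_{q,j}\le Ce^{J-\ell_j}$. Thus $\|\psi_j\|_{32J,j}\le e^{-L(\ell_j-2J)}$.
\item On any far class $i$, $\|1-G_j\|_{q,i}\le Ce^{2(\ell_i-\ell_j)_+}$. If $i$ is in block $b$, then $|\ell_i-\ell_j|\le3J^2$, so $\|\psi_j\|_{32J,i}\le e^{13J^2L}$. If $i$ is in a later block, $\|\psi_j\|_{32J,i}\le e^{2(L+D)\ell_i}$.
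\item If $i$ is near, intermediate or in an earlier far block, then $h_i\le e^{-3J}h_j$, so $\|G_j\|_{q,i}\le5e^{-3J}$. Since $L\le e^{2J}D$,
\begin{equation}\label{eq:flat}
\|\psi_j-1\|_{32J,i}\le e^{2JD}(5e^{-3J})^D\exp(5Le^{-3J})\le e^{-D}.
\end{equation}
\end{itemize}
For $i$ in far block $b$, we multiply the bounds for all the factors of $\Pi$:
\[
\ln\|\Pi\|_{32,i}\le D\ell_i+2(\Lambda_{b-1}-\Lambda_0)\ell_i-L^{(b)}(\ell_i-2J-13J^3)+1\le-JD\ell_i .
\]
The last step uses $2J+13J^3\le\ell_i/J$ and $(1-1/J)L^{(b)}\ge2\Lambda_{b-1}$.

\subsubsection{Conclusion.}
Every class $i$ that is not near satisfies $\|\Pi\|_{32,i}\le e^{-Jk_0\ell_i/4}$. For far classes we have just shown this. For intermediate ones it follows from \eqref{eq:m1}--\eqref{eq:m3}, \eqref{eq:m5} and \eqref{eq:flat}. For near classes, \eqref{eq:m2} and \eqref{eq:flat} give $\|\Pi\|_{32,i}\le2$. If $h_i^2\le M$, then \eqref{eq:m4} and \eqref{eq:flat} give $\|\Pi-1\|_{32,i}\le(1+e^{-k_0})^J-1\le2^{-K}$. The three claims now follow from \eqref{eq:near}, \eqref{eq:grow} and
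\begin{gather*}
\|a\|_{16}\le\|\psi_0\|_{32}\|\Pi\|_{32},\qquad\|a^2\Er_K\|_4\le\|\psi_0^2\Er_K\|_8\|\Pi\|_{32}^2,\\
\|a-1\|_{16}\le\|\psi_0-1\|_{32}\|\Pi\|_{32}+\|\Pi-1\|_{32}.
\end{gather*}
By \eqref{eq:three}, the order of $a$ is at most $k'=\lceil CJ3^JD\rceil\le3^JJ^{C\sqrt J}M$. Each factor is a polynomial bounded by $1$ on $[0,1]$, evaluated at a score of weight at most $2V$. Lemma~\ref{l:bc} then gives the weight bound.\qed

\section{Detailed Proof of Theorem~\ref{th:low}}\label{ap:low}
Fix $f:\mathbb N\to[0,1]$. For a finite positive combination $\nu$ of Poisson laws, let
\[
\mathcal U_k(\nu)=\inf\Big\{\int(p-f)\,d\nu:\ p\in\mathbb R[x],\ \deg p\le k,\ p\ge f\text{ on }\mathbb N\Big\}.
\]
This is at most $\nu(\mathbb N)$, because $p=1$ is feasible.

Let $Z_\mu=(N-\mu)/\sqrt\mu$ with $N\sim\Poi(\mu)$. It tends in law to a standard normal variable $Z$ as $\mu\to\infty$. We use the following fact twice: if polynomials $\tilde p_\mu$ of degree at most $k$ have $\E|\tilde p_\mu(Z_\mu)|$ bounded along a sequence $\mu\to\infty$, then their coefficients are bounded. Otherwise, dividing by the largest coefficient and applying Fatou's lemma along a subsequence would give a nonzero polynomial $\tilde p$ with $\E|\tilde p(Z)|=0$.

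\begin{lemma}\label{l:third}
For every $\alpha>0$, $\ \liminf_{\mu\to\infty}\mathcal U_k(\nu+\alpha\Poi(\mu))\ge\mathcal U_{\lfloor k/3\rfloor}(\nu)$.
\end{lemma}
\begin{proof}
Take asymptotically optimal polynomials $p_\mu$ along a sequence that attains the lower limit. They are nonnegative on $\mathbb N$, so their $L^1$ norms under $\nu$ and under $\Poi(\mu)$ are bounded. Since $\nu$ has infinite support, a subsequence converges coefficientwise to a polynomial $p\ge f$, and $\int(p-f)\,d\nu$ is at most the lower limit. It remains to show that $d=\deg p\le k/3$. We may assume $d\ge1$.

By Hurwitz's theorem,
\[
p_\mu(x)=c_\mu\prod_{s=1}^d(x-a_s)\prod_t(1-x/b_t).
\]
Here the complex roots $a_s$ stay bounded, there are at most $k-d$ roots $b_t$, all tending to infinity, and $c_\mu$ has a nonzero limit.

The polynomial $\tilde p_\mu(z)=p_\mu(\mu+\sqrt\mu z)$ has bounded coefficients. Its Mahler measure, the geometric mean of its modulus on the unit circle, is therefore bounded. This measure is multiplicative, and equals $\max(|u|,|v|)$ for $u+vz$. For large $\mu$, each root $a_s$ contributes at least $\mu/2$. Each root $b_t$ contributes
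\[
\frac{\max(|b_t-\mu|,\sqrt\mu)}{|b_t|}\ge\frac1{1+\sqrt\mu}.
\]
Hence $\mu^d(1+\sqrt\mu)^{-(k-d)}$ is bounded, which forces $2d\le k-d$.\qed
\end{proof}

\subsubsection{Construction of the domains.}
Fix $\mu_1>0$ and $f$. Put $\alpha_1=1/2$, $\alpha_j=1/(2J-2)$ for $j\ge2$, and $d=\lfloor k/3^{J-1}\rfloor$. Choose $\mu_2,\dots,\mu_J$ successively, each sufficiently large. By Lemma~\ref{l:third}, the law $\nu=\sum_j\alpha_j\Poi(\mu_j)$ has $\mathcal U_k(\nu)\ge\frac12\mathcal U_d(\Poi(\mu_1))-\iota$, for any prescribed $\iota>0$.

In class $j$, let the views be i.i.d.\ Bernoulli variables of mean $\mu_j/V$. Let $\nu_V$ be the source law of $N$. Define $\mathcal U^V_k$ like $\mathcal U_k$, with $\nu_V$ in place of $\nu$ and with the constraint only on $\{0,\dots,V\}$. As $V\to\infty$, $\nu_V(s)\to\nu(s)>0$ for every $s$. Nearly optimal polynomials are thus bounded at $0,\dots,k$, and have a convergent subsequence. Fatou's lemma gives $\liminf_V\mathcal U^V_k\ge\mathcal U_k(\nu)$.

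By linear programming duality, some law $\nu'$ on $\{0,\dots,V\}$ has the same first $k$ moments as $\nu_V$ and satisfies $\int f\,d\nu'-\int f\,d\nu_V=\mathcal U^V_k$. Let $P_\X$ be the exchangeable law under which $N\sim\nu'$. In both domains, $s$ given views all equal $1$ with probability $\E\binom Ns/\binom Vs$. The domains are therefore $k$-aligned. For large $V$,
\begin{equation}\label{eq:gap}
\E_{P_\X}f(N)-\E_{Q_\X}f(N)\ge\tfrac12\,\mathcal U_d(\Poi(\mu_1))-2\iota .
\end{equation}

\subsubsection{Part (a).}
Take $f=\I[N>\mu_1]$ and let $\mu_1\to\infty$. Written in the variable $Z_{\mu_1}$, nearly optimal polynomials for $\mathcal U_d(\Poi(\mu_1))$ have bounded coefficients. Every limit $p$ satisfies $p(z)\ge\I[z\ge0]$ on $\mathbb R$, by continuity.

Gauss--Hermite quadrature with $2d+1$ nodes is exact for $p$, is symmetric, and has positive weights. Its weight at $0$ is
\[
w_0=\Big(\sum_{s=0}^d\tbinom{2s}s4^{-s}\Big)^{-1}\ge\frac1{2\sqrt{d+1}} .
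\]
Hence $\E p(Z)\ge\frac12+\frac12w_0$. By Fatou's lemma, $\liminf\mathcal U_d(\Poi(\mu_1))\ge1/(4\sqrt{d+1})$. Taking $\mu_1$ large and $\iota$ small in \eqref{eq:gap} proves (a).

\subsubsection{Part (b).}
Here $d=0$. Take $\mu_1=1$, and an integer $t$ such that $\Poi(1)$ gives mass at most $\eta/4$ to $\{N>t\}$. Let $f=\I[N=t+1]$. A constant majorant of $f$ is at least $1$, so $\mathcal U_0(\Poi(1))\ge1-\eta/4$. With $\iota=\eta/4$, \eqref{eq:gap} gives $P_\X(N=t+1)\ge\frac12-\eta$.

Label the source $-1$ on class $1$ and $+1$ on the other classes. Let $h$ and $h^*$ be the votes with scores $N-t$ and $N-t-1$. Both have source risk at most $\eta$ when $\mu_2,\dots,\mu_J$ and $V$ are large. Label the target by $h^*$. Then $\lambda^*\le\eta$ and $\Rk_P(h)=P_\X(N=t+1)\ge\frac12-\eta$.\qed

\end{document}
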